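# Capacity of the Memoryless Rayleigh Fading Channel at Low SNR with Rate-Limited CSI at the Receiver

Claude

*Autonomous unpublished manuscript*

***Abstract*—We ask how much channel state information (CSI) a receiver needs in order to recover the non-coherence penalty of the single-antenna, discrete-time memoryless Rayleigh fading channel under an average power constraint. A helper who knows the fading, but not the message, describes it to the receiver alone at $R$ nats per symbol. As the signal-to-noise ratio (SNR) $a$ tends to zero, we determine the remaining penalty up to a factor $1+o(1)$, uniformly in $R$. Three regimes appear. The penalty first falls linearly and is halved at $R\sim 2ax_1^2$, where $x_1$ is the non-zero mass point of the best on-off input without CSI. It then behaves as $a^2[(1+\ln(R/a))/R-1]$ up to the larger root of $Re^{-R}=a$, and as $ae^{-R}$ beyond it. The converse covers arbitrary block descriptions and rests on an entropy-power inequality for the phase of the output.**

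## I. INTRODUCTION

At low SNR, the capacity of a Rayleigh fading channel is $a+o(a)$ whether or not the receiver knows the fading [1]. The two cases differ in the sub-linear term. With CSI this term is of order $a^2$. Without CSI the optimal input is discrete [2], and the term is smaller than $a$ only by a logarithmic factor [3]. Rezki, Haccoun and Gagnon [4] call the difference between the two capacities the non-coherence penalty, and they express it through the non-zero mass point $x_1$ of the best on-off input. This raises the question of how many nats of CSI it takes to recover a given part of the penalty.

Work on imperfect CSI usually prescribes the estimation error [1], [5], [6], or derives it from a coherence time [3]. Here only the amount of CSI is prescribed, and its form is optimized. This is an instance of the problem of coded state information at the decoder, studied by Ahlswede and Han [7] and by Heegard and El Gamal [8]. Its capacity is known in special cases, for example when the input and output determine the state [9] and for modulo-additive channels [10]. Fading with additive noise is not among them. General upper bounds are due to Tandon and Ulukus [11] and to El Gamal, Gohari and Nair [12]. To our knowledge, matching low-SNR bounds for Rayleigh fading have not been given.

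The main contributions, all for the memoryless single-antenna channel, are:

1) An upper bound on the mutual information, valid at every SNR and for every description of the fading, in which each time slot may be treated either as coherent or as non-coherent.
2) The asymptotic non-coherence penalty as $a\to0$, uniformly over all CSI rates. At small rates we also obtain the asymptotic gain over the non-coherent capacity.
3) Two thresholds for $a\to0$. Halving the penalty takes $(2+o(1))ax_1^2$ nats per symbol, whereas restoring the coherent second-order term takes $(1+o(1))\ln(1/a)$.

Section II gives the model. Section III bounds the mutual information, and Section IV derives the low-SNR behavior. Section V contains a numerical illustration, and Section VI concludes.

## II. CHANNEL MODEL

The channel is

$$Y_i=H_iS_i+W_i,\qquad i=1,\dots,n, \tag{1}$$

where all $H_i$ and $W_i$ are independent $\mathcal{CN}(0,1)$ variables. Each codeword has energy at most $na$. A helper observes $H^n$ and forms an index $T=T(H^n)$ with at most $e^{nR}$ values. The receiver decodes from $(Y^n,T)$. The transmitter has neither CSI nor feedback. Rates are in nats.

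Let $C(a,R)$ denote the capacity. Fano's inequality, together with the coding theorem applied to blocks, gives

$$C(a,R)=\sup \tfrac1n I(S^n;Y^n|T). \tag{2}$$

The supremum is over $n$, over helpers, and over inputs independent of $(H^n,W^n)$ with $\sum_iE|S_i|^2\le na$.

The non-coherent capacity $C(a)=C(a,0)$ is concave, so the sub-linear term $\Delta(a)=a-C(a)$ is convex. It is non-negative and vanishes at zero. The coherent capacity

$$C_{\rm coh}(s)=E\ln(1+sG),\qquad G=|H|^2,$$

is concave and increasing. Since $EG=1$ and $EG^2=2$,

$$s-s^2\le C_{\rm coh}(s)\le s,\qquad C_{\rm coh}'(0)=1,\qquad \lim_{s\to0}C_{\rm coh}''(s)=-2. \tag{3}$$

The object of study is the *remaining non-coherence penalty*

$$\Pi(a,R)=C_{\rm coh}(a)-C(a,R).$$

Throughout, $L=\ln(1/a)$ and $\ell=\ln L$. We write $f\sim g$ for $f/g\to1$, and $E[X;A]$ for $E[X\mathbf 1_A]$.

## III. THE CHANNEL MUTUAL INFORMATION

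### *A. A lower bound*

The helper describes a fixed fraction $\delta$ of the slots. The transmitter uses Gaussian signaling in those slots and non-coherent signaling in the others. The ingredients are standard: quantization of the state [7], [8], a Gaussian bound on the effect of estimation error [5], and concentration of power in part of the time [3].

*Lemma 1:* If $0<\delta\le1$, $s\ge a$ and $\delta s\le a$, then

$$C(a,R)\ge\delta\big[C_{\rm coh}(s)-se^{-R/\delta}\big]+(a-\delta s)\frac{C(a)}{a}. \tag{4}$$

*Proof:* For any $D>e^{-r}$, the rate-distortion theorem gives a description of rate $r$ whose reconstructions $\hat H_i$ have average squared error at most $D$. With i.i.d. $\mathcal{CN}(0,s)$ inputs,

$$h(Y^n|T)\ge h(Y^n|H^n)=n[C_{\rm coh}(s)+\ln\pi e],$$

$$h(Y^n|S^n,T)\le\sum_ih(Y_i-\hat H_iS_i)\le n[sD+\ln\pi e].$$

Hence $C(s,r)\ge C_{\rm coh}(s)-se^{-r}$. Use this with $r=R/\delta$ in a fraction $\delta$ of the slots. The other slots, if any, have power $a'=(a-\delta s)/(1-\delta)\le a$, and concavity gives $C(a')\ge a'C(a)/a$. ■

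### *B. The information carried by the output phase*

The converse needs a lower bound on what the phase of the output reveals about the fading once the magnitude is known.

*Lemma 2:* Let $Z$ be a complex random variable with $|Z|\le b$, and let $Y=Z+W$ with $W\sim\mathcal{CN}(0,1)$ independent of $Z$. Then

$$I\big(Z;Y\,\big|\,|Y|\big)\ge e^{-b^2-14b}\,\mathrm{Var}(Z).$$

*Proof:* Write $Y=\varrho e^{j\theta}$. Given $Z=z$, the density of $\varrho$ is

$$p_z(\varrho)=2\varrho e^{-\varrho^2-|z|^2}I_0(2\varrho|z|)\ge2\varrho e^{-\varrho^2-b^2},$$

where $I_0$ is the modified Bessel function. Fix $\varrho$. The conditional density of $\theta$ with respect to the uniform law is

$$f_z(\theta)=\frac{\exp\big(2\varrho\,\mathrm{Re}(\bar ze^{j\theta})\big)}{I_0(2\varrho|z|)}.$$

Since $1\le I_0(u)\le e^u$, we have $e^{-4\varrho b}\le f_z\le e^{2\varrho b}$. The density $\bar f$ of $\theta$ given $\varrho$ alone is a mixture of the $f_z$, so it obeys the same bounds.

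Let $\mu(z)$ and $\bar\mu$ be the means of $e^{j\theta}$ under $f_z$ and $\bar f$. We use the inequality $x\ln(x/y)-x+y\ge(x-y)^2/(2\max\{x,y\})$, followed by Bessel's inequality for the Fourier modes $\pm1$:

$$D(f_z\|\bar f)\ge\tfrac12e^{-2\varrho b}\|f_z-\bar f\|_2^2\ge e^{-2\varrho b}|\mu(z)-\bar\mu|^2.$$

View $\mu$ as a map of $\mathbb R^2$. Its derivative is $2\varrho$ times the covariance matrix of $(\cos\theta,\sin\theta)$ under $f_z$. That matrix is at least $\min f_z$ times the covariance under the uniform law, which is $\frac12\mathrm{Id}$. Therefore, on the disc of radius $b$,

$$|\mu(z)-\mu(z')|\ge\varrho e^{-4\varrho b}|z-z'|.$$

Let $Z'$ be an independent copy of $Z$. Taking expectations under the unconditional law of $Z$,

$$E|\mu(Z)-\bar\mu|^2\ge\tfrac12E|\mu(Z)-\mu(Z')|^2\ge\varrho^2e^{-8\varrho b}\,\mathrm{Var}(Z).$$

It follows that

$$I\big(Z;Y\,\big|\,|Y|\big)=E\!\int_0^\infty p_Z(\varrho)D(f_Z\|\bar f)\,d\varrho\ge e^{-b^2}\mathrm{Var}(Z)\int_0^\infty2\varrho^3e^{-\varrho^2}e^{-10\varrho b}\,d\varrho.$$

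The function $2\varrho^3e^{-\varrho^2}$ is a probability density with mean $\Gamma(5/2)<1.4$. Jensen's inequality completes the proof. ■

*Lemma 3:* There is a non-increasing function $\omega:[0,\infty)\to(0,1]$, with $\omega(0+)=1$ and $x\omega(x)\le1$, that has the following property. Let $H,W\sim\mathcal{CN}(0,1)$, with $W$ independent of $(H,U)$. Let $Y=\sigma H+W$ for a constant $\sigma$ with $|\sigma|^2=x$. Then

$$I\big(H;Y\,\big|\,|Y|,U\big)\ge x\,\omega(x)\,e^{-I(H;U)}. \tag{5}$$

*Proof:* We may assume $x>0$ and $I(H;U)<\infty$. For an integer $k\ge1$, put $J=\lceil|H|/k\rceil$. Since $J$ is a function of $H$, conditioning on $J$ cannot increase the left side of (5).

Given $(U,J)$, apply Lemma 2 with $b=\sqrt x\,kJ$. A complex variable with differential entropy $h$ has variance at least $e^h/(\pi e)$. By Jensen's inequality, the left side of (5) is therefore at least

$$x\exp\big(-I(H;U,J)-xk^2EJ^2-14\sqrt x\,kEJ\big).$$

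Also $I(H;U,J)\le I(H;U)+\mathsf H(J)$, where $\mathsf H$ denotes discrete entropy. Thus (5) holds with

$$\omega(x)=\sup_{k\ge1}\exp\big(-\mathsf H(J)-xk^2EJ^2-14\sqrt x\,kEJ\big).$$

This function is positive, non-increasing and at most $e^{-x}$. As $k\to\infty$ we have $EJ\to1$, hence $\mathsf H(J)\to0$. This gives $\omega(0+)=1$. ■

In the same setting, the conditional entropy-power inequality [13, Ch. 2] reads $e^{h(Y|U)}\ge e^{h(\sigma H|U)}+\pi e$. It gives

$$I(H;Y|U)\ge\ln\big(1+xe^{-I(H;U)}\big)\ge\ln(1+x)-xI(H;U). \tag{6}$$

### *C. An upper bound*

Consider one input symbol $S$ with energy $X=|S|^2$ of finite mean, and let $V=|HS+W|^2$. Given $X$, the variable $V$ is exponential with mean $1+X$. The following quantities depend only on the law of $X$:

$$s=EX,\qquad c=h(V|H)-1,\qquad d=1+s-h(V),\qquad w=E[X\omega(X)].$$

Here $c$ is the coherent mutual information when $S$ is given a uniform phase, and $d$ is the relative entropy of $V$ with respect to the unit exponential law. Without CSI,

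$$I(S;Y)=s-d-E\ln(1+X). \tag{7}$$

A subscript $i$ will refer to the symbol $S_i$.

*Theorem 1:* Let $(H^n,T)$, $S^n$ and $W^n$ be independent, with $I(H^n;T)\le nR$ and all $s_i$ finite. For every $B\subseteq\{1,\dots,n\}$ there are non-negative numbers $r_1,\dots,r_n$ and $(\xi_i)_{i\in B}$ such that

$$\sum_{i=1}^n r_i\le nR,\qquad\sum_{i\in B}\xi_i\le\sum_{i\in B}(s_i-w_i), \tag{8}$$

$$I(S^n;Y^n|T)\le\sum_{i\notin B}\big[C(s_i)+s_ir_i\big]+\sum_{i\in B}\big[c_i-\phi_i\big]. \tag{9}$$

Here $\phi_i=w_i\exp(-r_i-\xi_i/w_i)$, and $\phi_i=0$ if $w_i=0$.

*Proof:* Relabel the slots so that $B=\{1,\dots,m\}$, and put $V_i=|Y_i|^2$. The differential entropies below are finite because of the additive noise and the finite power. A uniform phase maximizes entropy, so

$$h(Y^n|T)\le h(V^m|T)+m\ln\pi+\sum_{i>m}h(Y_i).$$

Independence of $S^n$ and $(H^n,T)$ gives $I(S^n;V^m|T)\le I(S^n;V^m|H^n)$. Equivalently,

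$$h(V^m|T)\le h(V^m|H^n)+I(H^n;V^m|S^n,T).$$

On the other hand,

$$h(Y^n|S^n,T)=n\ln\pi e+I(H^n;V^m|S^n,T)+K,$$

where $K=I(H^n;Y^n|V^m,S^n,T)$. Combining these three relations with $h(V^m|H^n)\le\sum_{i\le m}h(V_i|H_i)$, we obtain

$$I(S^n;Y^n|T)\le\sum_{i\le m}c_i+\sum_{i>m}\big[h(Y_i)-\ln\pi e\big]-K. \tag{10}$$

Put $U_i=(T,H^{i-1})$ and $r_i=I(H_i;U_i)$. Then $\sum r_i=I(H^n;T)\le nR$. By the chain rule,

$$K\ge\sum_{i=1}^n K_i,\qquad K_i=I(H_i;Y_i|V^m,S^n,U_i).$$

Suppose first that $i>m$. Then $V^m$ is a function of $(S^n,U_i,W^m)$, and it can be dropped from the conditioning. Applying (6) for each value of $S^n$ gives $K_i\ge E\ln(1+X_i)-s_ir_i$. Slot $i$ therefore contributes to (10) at most $I(S_i;Y_i)+s_ir_i\le C(s_i)+s_ir_i$.

Suppose next that $i\le m$. Let $V_{-i}$ be $V^m$ with its $i$-th entry removed, and define

$$\eta_i(\sigma^n)=I(H_i;V_{-i}|U_i,S^n=\sigma^n),\qquad\xi_i=E\eta_i(S^n).$$

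For each value of $S^n$, apply Lemma 3 with $U=(U_i,V_{-i})$. This gives

$$K_i\ge e^{-r_i}E\big[X_i\omega(X_i)e^{-\eta_i(S^n)}\big]\ge\phi_i.$$

For $w_i>0$, the last step is Jensen's inequality under the probability weights $X_i\omega(X_i)/w_i$, together with $X_i\omega(X_i)\le1$. This proves (9).

Finally,

$$\sum_{i\le m}\xi_i\le I(H^m;V^m|T,S^n)\le I(H^n,T;V^m|S^n)=\sum_{i\le m}I(H_i;V_i|S_i).$$

Lemma 3 with constant $U$ shows that $I(H;|Y|)\le\ln(1+x)-x\omega(x)\le x-x\omega(x)$. Averaging over $X_i$ proves (8). ■

The auxiliary variables $U_i$ are those of Tandon and Ulukus [11]. Their bound takes the smaller of two estimates after summing over time, whereas (9) permits a choice in each slot. Subtracting a residual information term from the coherent bound is also a feature of [12]. Here the phase symmetry of the channel makes that term explicit.

To use Theorem 1, we need to know that an input with a large coherent mutual information has $w$ comparable to $s$.

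*Lemma 4:* Put $\kappa=\omega(7)/2$. For every law of $X$ with mean $s$:

1) $c\le C_{\rm coh}(s)$ and $c\le s-d$.
2) $d\ge\frac12e^{-z/(1+t)}E[X;X\ge t]-e^{-z}$ for all $t,z>0$.
3) If $0<s\le1/60$ and $w<\kappa s$, then $c\le s-s^{5/4}/5$.

Moreover:

4) Along any sequence of laws with $0<s\to0$ and $C_{\rm coh}(s)-c=o(s^2)$, we have $w\sim s$.

*Proof:* The difference $C_{\rm coh}(s)-c$ is the average over $H$ of the relative entropy between $P_{V|H}$ and the exponential law of mean $1+sG$. It is therefore non-negative. Together with $h(V|H)\le h(V)$, this proves 1).

For 2), use the Donsker–Varadhan inequality $D(P\|Q)\ge E_Pf-\ln E_Qe^f$, with $Q$ the unit exponential law and $f(v)=\frac12(v-z)^+$. The claim follows from

$$E_Qe^f=1+e^{-z},\qquad E[f(V)|X]=\tfrac12(1+X)e^{-z/(1+X)}.$$

For 3), the hypothesis forces $E[X;X\ge7]>s/2$. Taking $t=7$ and $z=2\ln(1/s)$ in 2) gives $d\ge s^{5/4}/4-s^2\ge s^{5/4}/5$.

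For 4), apply Pinsker's inequality to the relative entropy identified in 1), with the test function $e^{-v}$:

$$\Big|E\frac1{2+X}-E\frac1{2+sG}\Big|\le\sqrt{\frac{C_{\rm coh}(s)-c}{2}}=o(s).$$

Both $X$ and $sG$ have mean $s$, and

$$\frac1{2+x}=\frac12-\frac x4+\frac{x^2}{4(2+x)}.$$

Hence $E[X^2/(2+X)]=o(s)$, so $E[X;X>\tau]=o(s)$ for each fixed $\tau>0$. Thus $\liminf w/s\ge\omega(\tau)$. Letting $\tau\to0$ and using $w\le s$ proves 4). ■

## IV. CAPACITY AT LOW SNR

### *A. The relation between the penalty and the CSI rate*

We first record the behavior without CSI. The next lemma is the leading-order form of the analyses in [3], [4] and is not claimed as new. We include a proof that does not assume the optimality of two mass points.

*Lemma 5:* Let $\beta_a$ be the right derivative of $\Delta$ at $a$. Let $x_1$ be the non-zero amplitude of a best on-off input of power $a$. As $a\to0$,

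$$\frac{\Delta(a)}a\sim\beta_a\sim\frac{\ell^2}L,\qquad x_1^2\sim\frac L\ell.$$

*Proof:* By (7) and Lemma 4-2), every input of power at most $a$ satisfies

$$a-I(S;Y)\ge a\min\Big\{\frac{\ln(1+t)}t,\ \frac12e^{-z/(1+t)}\Big\}-e^{-z}.$$

Take $z=L+\ell$ and $1+t=z/(\ell-3\ln\ell)$. The two entries of the minimum are $(1+o(1))\ell^2/L$ and $\ell^3/(2L)$, and $e^{-z}=a/L$. Hence $\Delta(a)\ge(1-o(1))a\ell^2/L$.

For the reverse inequality, let $X=t$ with probability $p=a/t$ and $X=0$ otherwise. Put $\alpha=1/(1+t)$. The density of $V$ relative to the unit exponential law is at most $1+pe^v$. Given $X=0$, its logarithm has non-positive mean. Therefore

$$d\le p\int_{-\infty}^\infty\alpha e^{-\alpha v}\ln(1+pe^v)\,dv=p^{1+\alpha}\pi\csc(\pi\alpha).$$

With $\alpha=\ell/L$ this is $O(a/L)$, and (7) gives $a-I(S;Y)\sim a\ell^2/L$.

By convexity, $\beta_a$ lies between $\Delta(a)/a$ and $(\Delta(2a)-\Delta(a))/a$. Both are asymptotic to $\ell^2/L$.

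A best on-off input loses at most $(1+o(1))a\ell^2/L$. The logarithmic term in (7) then forces $x_1^2\ge(1-o(1))L/\ell$. Lemma 4-2), with $t=x_1^2$ and $z=L+\ell$, forces $x_1^2\le(1+o(1))L/\ell$. ■

For small $a$, define two rates by

$$R_1=\frac{2aL}{\ell},\qquad R_2e^{-R_2}=a\ \text{ with }R_2>1.$$

Thus $R_1\sim2ax_1^2$ and $R_2=L+\ell+o(1)$.

*Theorem 2:* As $a\to0$, the following hold uniformly over the stated ranges of $R$:

$$C(a,R)-C(a)\sim\frac{\ell^3}{4L^2}\,R,\qquad 0<R\le R_1, \tag{11}$$

$$\Pi(a,R)\sim a^2\Big(\frac{1+\ln(R/a)}R-1\Big),\qquad R_1\le R\le R_2, \tag{12}$$

$$\Pi(a,R)\sim ae^{-R},\qquad R\ge R_2. \tag{13}$$

It is convenient to treat (12) and (13) together. Put

$$r_*=\max\{R,\ln(R/a)\},\qquad\lambda_*=ae^{-r_*},\qquad\Phi=\lambda_*(1+r_*-R). \tag{14}$$

For small $a$, the quantity $\Phi$ equals the right side of (12) on $[R_1,R_2]$ and that of (13) on $[R_2,\infty)$.

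*Proof of achievability:* For (11), apply Lemma 1 with $s=\ell^2/(2L)$ and $\delta=R/\ell$. The condition $\delta s\le a$ is exactly $R\le R_1$. By (3) and Lemma 5,

$$C(a,R)-C(a)\ge\delta s\Big[\frac{\Delta(a)}a-s-\frac1L\Big]\sim\frac{\ell^3}{4L^2}R.$$

For (12) and (13), take $\delta=R/r_*$ and $s=a/\delta$. The function

$$\frac{C_{\rm coh}(s)}{s}=E\int_0^1\frac{G}{1+usG}\,du$$

has derivative at least $-1$ in $s$. Lemma 1 therefore gives

$$\Pi(a,R)\le a(s-a)+\lambda_*=\Phi. \tag{15}$$

This bound holds for all $a,R>0$. ■

The converse is proved in subsection IV-C.

### *B. Energy efficiency and the cost of coherence*

The energy per nat, normalized by the noise variance, is $a/C(a,R)$. Its excess over the limiting value $1$ is asymptotic to $(a-C(a,R))/a$. Theorem 2 thus also gives the CSI rate needed for a prescribed energy efficiency.

*Corollary 1:* Let $R=R(a)$ and $a\to0$.

1) If $R/(ax_1^2)\to\nu\in[0,\infty)$, then
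$$\frac{\Pi(a,R)}{\Pi(a,0)}\to\begin{cases}1-\nu/4,&\nu\le2,\\ 1/\nu,&\nu\ge2.\end{cases}$$
2) If $R_1\le R\le R_2$, then $a-C(a,R)\sim(a^2/R)\ln(R/a)$.
3) The coherent behavior $a-C(a,R)\sim a^2$ holds if and only if $\liminf R/\ln(1/a)\ge1$.

*Proof:* By (3) and Lemma 5, $a-C_{\rm coh}(a)\sim a^2$ and $\Pi(a,0)\sim a\ell^2/L$. Parts 1) and 2) follow by substitution in (11) and (12). For $R=\gamma L$ with fixed $0<\gamma\le1$, part 2) gives $a-C(a,R)\sim a^2/\gamma$. Part 3) follows because $C(a,R)$ is non-decreasing in $R$ and at most $C_{\rm coh}(a)$. ■

In particular, a vanishing CSI rate suffices to remove almost all of the penalty, yet no fixed rate restores the coherent second-order term.

Unequal power allocation over time is essential to part 1). If $E|S_i|^2\le a$ for every $i$, Theorem 1 with $B=\emptyset$ bounds the rate by $C(a)+aR$. For $R=O(R_1)$, such an input recovers only a vanishing fraction of the penalty, whatever the helper does.

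### *C. Upper bounds on the capacity*

Let $\Delta^*(\beta)=\sup_{s\ge0}[\beta s-\Delta(s)]$. This function is convex and non-negative, with $\Delta^*(0)=0$.

*Lemma 6:* For each $\epsilon\in(0,1/2)$ there is $\beta_0>0$ such that, for all $0<\beta\le\beta_0$ and all $a,R$,

$$C(a,R)\le(1-\beta)a+\Delta^*(\beta)+\lambda R,\qquad\lambda=\frac{(1+\epsilon)^3}{1-\epsilon}\cdot\frac{\beta^2}{4\ln(1/\beta)}. \tag{16}$$

*Proof:* Apply Theorem 1 with $B=\{i:s_i>\lambda\}$. For $i\notin B$,

$$C(s_i)+s_ir_i\le(1-\beta)s_i+\Delta^*(\beta)+\lambda r_i.$$

Put $\beta'=(1+\epsilon)\beta$. We claim that, for small $\beta$ and every $i\in B$,

$$c_i-\phi_i\le(1-\beta')s_i+\lambda r_i+\epsilon\beta\xi_i. \tag{17}$$

By (8), $\sum_B\xi_i\le\sum_Bs_i$. Summing over all slots and using (2) then gives (16).

To prove (17), drop the index $i$. By (3), fix $s_0\in(0,1/60]$ such that $C_{\rm coh}(s)\le s-s^2/(1+\epsilon)$ on $[0,s_0]$. For small $\beta$ we have $s>\lambda\ge\beta^3$. Four cases cover all possibilities.

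*Case 1: $s>s_0$.* By concavity, $c\le sC_{\rm coh}(s_0)/s_0\le(1-\beta')s$ for small $\beta$.

*Case 2: $s\le s_0$ and $w<\kappa s$.* Lemma 4-3) gives $c\le(1-\beta^{3/4}/5)s\le(1-\beta')s$ for small $\beta$.

*Case 3: $s\le s_0$ and $r\ge(1-\epsilon)\ln(1/\beta)$.* Here

$$c-(1-\beta')s\le\beta's-\frac{s^2}{1+\epsilon}\le\frac{(1+\epsilon)^3\beta^2}4\le\lambda r.$$

*Case 4: $w\ge\kappa s$ and $r<(1-\epsilon)\ln(1/\beta)$.* We use the inequality

$$y\ge q\big(1+\ln(y/q)\big),\qquad y,q>0, \tag{18}$$

with $y=\phi/w$ and $q=\epsilon\beta$. It gives

$$\phi\ge\epsilon\beta w\big(\ln(1/\beta)-r\big)-\epsilon\beta\xi\ge\epsilon^2\kappa\beta\ln(1/\beta)\,s-\epsilon\beta\xi.$$

For small $\beta$ this is at least $\beta's-\epsilon\beta\xi$. Since $c\le s$, (17) follows. ■

*Proof of the converse in Theorem 2:*

*Step 1: the bound (11).* Take $\beta=\beta_a$ in Lemma 6. Since $\Delta^*(\beta_a)=a\beta_a-\Delta(a)$ and $\epsilon$ is arbitrary, Lemma 5 gives

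$$C(a,R)-C(a)\le(1+o(1))\frac{\beta_a^2R}{4\ln(1/\beta_a)}=(1+o(1))\frac{\ell^3}{4L^2}R.$$

The error term does not depend on $R$.

It remains to prove $\Pi\ge(1-o(1))\Phi$ along every sequence $(a,R)$ with $a\to0$ and $R\ge R_1$. By passing to subsequences, we may assume that $\Phi/a^2$ either stays bounded away from zero or tends to zero.

*Step 2: $\Phi/a^2$ is bounded away from zero.* For $R\ge R_2$ we have $\Phi\le a^2/R_2$, so in this case $R\le R_2$ eventually. Put $\rho=R/a\ge2L/\ell$ and

$$\beta=\min\Big\{\beta_a,\ \frac{2\ln\rho}\rho\Big\}.$$

The function $2\ln\rho/\rho$ is decreasing in this range, and it is asymptotic to $\beta_a$ at $\rho=2L/\ell$. Hence $\beta\sim2\ln\rho/\rho$ and $\ln(1/\beta)\sim\ln\rho$. By convexity and Lemma 5,

$$\Delta^*(\beta)\le\frac{\beta}{\beta_a}\Delta^*(\beta_a)=o(a\beta).$$

Lemma 6 now gives

$$a-C(a,R)\ge(1-o(1))\,a\,\frac{\ln\rho}\rho=(1-o(1))(\Phi+a^2).$$

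Subtracting $a-C_{\rm coh}(a)\le a^2$ leaves $\Pi\ge(1-o(1))\Phi$.

*Step 3: $\Phi=o(a^2)$.* By (14), $\lambda_*\le\Phi$ and $\lambda_*R\le a^2$. Consequently

$$\Lambda:=\lambda_*(1+r_*)=\Phi+\lambda_*R\le(1+o(1))a^2. \tag{19}$$

Take any admissible block length, input and helper, and put

$$P=C_{\rm coh}(a)-\tfrac1nI(S^n;Y^n|T).$$

We must show $P\ge(1-o(1))\Phi$ uniformly in these choices, so we may assume $P\le\Phi$. Define

$$g_i=\big[C_{\rm coh}(a)+C_{\rm coh}'(a)(s_i-a)-C_{\rm coh}(s_i)\big]+\big[C_{\rm coh}(s_i)-c_i\big].$$

Both brackets are non-negative. By (3), the first equals $(1+o(1))(s_i-a)^2$ uniformly for $s_i\le2a$, and it increases with $s_i$ for $s_i\ge a$. Theorem 1 with $B=\{1,\dots,n\}$, together with $\sum s_i\le na$, gives

$$P\ge\frac1n\sum_i(g_i+\phi_i). \tag{20}$$

We first show that most $w_i$ are close to $a$. By (20) and Markov's inequality, the fraction of slots with $g_i>a\sqrt\Phi$ is at most $\sqrt\Phi/a=o(1)$. In the other slots $g_i=o(a^2)$. There $s_i\sim a$ and, by Lemma 4-4), $w_i\sim a$, both uniformly. Thus $\frac1n\sum(a-w_i)^+=o(a)$. Since $\sum w_i\le\sum s_i\le na$, this and (8) imply

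$$\frac1n\sum_i\big(|a-w_i|+\xi_i\big)=o(a). \tag{21}$$

Now fix $\epsilon\in(0,1/2)$ and put $\kappa_1=\kappa\epsilon/3$. We claim that, for small $a$, every slot satisfies

$$\frac{g_i+\phi_i}{1-2\epsilon}\ge\Lambda-\lambda_*r_i-\frac{\lambda_*}{\kappa_1a}\big(|a-w_i|+\xi_i\big). \tag{22}$$

If $g_i\ge(1-\epsilon)a^2$, this follows from (19). Otherwise the first bracket in $g_i$ forces $\epsilon a/3\le s_i\le2a$. The second bracket then gives

$$c_i\ge C_{\rm coh}(s_i)-a^2\ge s_i-5a^2>s_i-s_i^{5/4}/5.$$

By Lemma 4-3), $w_i\ge\kappa s_i\ge\kappa_1a$. Inequality (18), with $y=\phi_i$ and $q=\lambda_*$, gives

$$\phi_i\ge\Lambda-\lambda_*r_i-\lambda_*\ln\frac a{w_i}-\lambda_*\frac{\xi_i}{w_i}.$$

Since $\ln(a/w_i)\le|a-w_i|/w_i$, this proves (22).

Finally, average (22) over the slots. By (8), (19), (20) and (21),

$$\frac P{1-2\epsilon}\ge\Lambda-\lambda_*R-o(\lambda_*)=(1-o(1))\Phi.$$

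Since $\epsilon$ is arbitrary, the converse follows from (2). ■

## V. NUMERICAL ILLUSTRATION AND DISCUSSION

The three regimes correspond to three forms of the scheme in Lemma 1.

- For $R<R_1$, on-off and coherent signaling coexist. The described slots carry a fraction $R/R_1$ of the energy, at an SNR $\ell^2/(2L)$ that does not depend on $R$.
- For $R_1\le R<R_2$, the described slots carry all the energy and the other slots are silent.
- For $R\ge R_2$, every slot is described and used.

The constant $1/4$ in (11) has a simple interpretation. Energy $s$ sent non-coherently loses about $\beta_as$ nats. The same energy sent in one accurately described slot loses about $s^2$. The saving $\beta_as-s^2$ is at most $\beta_a^2/4$, and the description costs about $\ln(1/\beta_a)$ nats. Lemma 6 shows that no joint description of many slots improves this ratio to first order.

Bound (15) is not asymptotic and can be evaluated directly. At $a=10^{-3}$, the on-off formula of [4] gives $x_1^2\approx5$ and a penalty of about $0.47a$. With a helper, (15) gives the following values, rounded up.

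| $R$ (nats per symbol) | Upper bound on $\Pi(a,R)/a$ |
|---|---|
| $0.02$ | $0.20$ |
| $0.1$ | $0.056$ |
| $1$ | $0.0070$ |
| $R_2\approx9.12$ | $0.00011$ |

The table uses achievability only. The matching converse is asymptotic, and estimates involving $\ell=\ln\ln(1/a)$ converge slowly. In particular, (11) should not be used as a numerical approximation at such SNR values.

## VI. CONCLUSION

For the single-antenna memoryless Rayleigh fading channel, we have determined the low-SNR non-coherence penalty that remains when the receiver is given $R$ nats of CSI per symbol, up to a factor $1+o(1)$ and uniformly in $R$. The non-zero mass point of the best on-off input sets the scale $ax_1^2$ at which CSI starts to matter, while the coherent second-order term requires a rate asymptotic to $\ln(1/a)$.

The converse uses only the bound $I(H^n;T)\le nR$. It therefore also applies to noisy or analog side information, provided the fading and the side information are jointly independent of the input and the additive noise. The exact value of $C(a,R)$ at a fixed SNR is not determined here.
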